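\documentclass[11pt,a4paper]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\p}{\mathbb{P}}

\begin{document}

\title{\bf A Direct Proof of the Dyck Path Formula for the Services in an M/M/1 Busy Period}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Draief and Mairesse expressed as a sum over Dyck paths the joint density of the service times in a busy period of a stable M/M/1 queue, given the number of customers served. We give a direct proof of their theorem. Once the service times are fixed, each term of the sum is, up to a common factor, a product of Poisson probabilities, and Bayes' formula finishes the argument. No Markov chain, memoryless property of the services, or convolution is needed.
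\end{abstract}

\renewcommand\abstractname{R\'esum\'e}
\begin{abstract}
Draief et Mairesse ont exprim\'e par une somme sur les chemins de Dyck la densit\'e jointe des temps de service dans une p\'eriode d'activit\'e d'une file M/M/1 stable, sachant le nombre de clients servis. Nous donnons une preuve directe de leur th\'eor\`eme. Les services \'etant fix\'es, chaque terme de la somme est, \`a un facteur commun pr\`es, un produit de probabilit\'es de Poisson, et la formule de Bayes permet de conclure.
\end{abstract}

\smallskip
{\noindent\bf Keywords:} M/M/1 queue, busy period, Dyck paths, Poisson process.

\smallskip
{\noindent\bf AMS classification (2020):} 60K25, 60C05.

\section{Introduction}

In the M/M/1 queue, customers arrive according to a Poisson process, wait in an unbounded buffer, and receive independent exponential services from one server, in their order of arrival. Knowing how many customers a busy period contains changes the law of their services. The early ones must have been long enough to keep the server occupied, and the last one short enough for nobody to arrive.

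Write $\lambda$ for the arrival rate and $\mu$ for the service rate, with $0<\lambda<\mu$. Draief and Mairesse \cite[Theorem 4.1]{DM} found the joint density of the services in a busy period with $n+1$ customers. It is an exponential factor times a polynomial $P_n$ whose monomials are indexed by the Dyck paths of length $2n$. Our purpose is to prove this statement, Theorem \ref{main} below, from the definition of the Poisson process.

The proof in \cite{DM} computes the law of the services given the path. It is brief, but it draws on four facts:
\begin{itemize}
\item the queue length is a continuous-time Markov chain;
\item the excursions of its jump chain with a given length are equally likely;
\item given such an excursion, the holding times in the busy period are independent exponentials of parameter $\lambda+\mu$;
\item a service, being a sum of these holding times, then has a gamma density.
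\end{itemize}
None of them is needed if one conditions the other way, and computes the probability of the path given the services. We describe the end of the busy period by inequalities on numbers of arrivals (Section 2), and note that the same inequalities describe Dyck paths (Section 3). When the services are fixed, these numbers count Poisson points in disjoint deterministic intervals. The probabilistic part of the proof is then the single line \eqref{key}, and it only remains to normalize (Section 4).

The ingredients are classical. The study of a busy period through the numbers of arrivals during successive services goes back to Borel \cite{Borel} and Kendall \cite{Kendall}; see also Tak\'acs \cite{Takacs} for the joint law of its duration and number of customers. The coding of Dyck paths by their ascents is standard, and its queueing interpretation is already in \cite{DM}. The closest computation to ours is that of Pitman and Stanley \cite[Theorem 1 and Section 2]{PS}, who show that $P_n$ is the volume of a polytope by counting uniform points in consecutive intervals. The same volume appears in \cite[Section 5]{DM} through an integration over the inter-arrival times with the services fixed, so these two computations can be combined into a second proof of the theorem. Formula \eqref{key} is the Poisson form of the Pitman--Stanley count. The contribution of this note is to make that count in the queue itself, which removes the iterated integral, the polytope and the order statistics from this second route.

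\section{At the End of the Busy Period}

Throughout, $\N=\{0,1,2,\dots\}$ and $n\in\N$. A {\em busy period} $B$ is a maximal time interval during which the system is not empty, and $|B|$ is the number of customers served in it. The number of customers in the system is taken right-continuous in time. This convention is harmless, since almost surely no arrival coincides with a departure.

A generic busy period of the queue in equilibrium is the one opened by customer $0$, conditionally on this customer finding the system empty. The conditioning involves only earlier services and inter-arrival times, so it does not affect later ones. Hence we are in the following situation. Customer $0$ enters an empty system at time $0$. The later arrivals form a Poisson process of intensity $\lambda$ on $(0,\infty)$. The services $\sigma_0,\sigma_1,\dots$ are i.i.d.\ exponential of parameter $\mu$ and are independent of the arrivals.

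For {\em every} $i\in\N$, whether or not customer $i$ belongs to $B$, set
\begin{equation}\label{counts}
N_i=\text{number of arrivals in }(\sigma_0+\dots+\sigma_{i-1},\ \sigma_0+\dots+\sigma_i]\:,
\end{equation}
an empty sum being $0$. If customer $i$ belongs to $B$, the server works without a break until this customer leaves, at time $\sigma_0+\dots+\sigma_i$. By then $1+N_0+\dots+N_i$ customers have come and $i+1$ have gone, so $N_0+\dots+N_i-i$ remain. If this number is zero, $B$ ends. Otherwise it is positive, and customer $i+1$ belongs to $B$. By induction on $i$, this proves:

\begin{lem}\label{end}
We have $|B|=n+1$ if and only if $(N_0,\dots,N_n)$ belongs to
\[
K_n=\bigl\{k\in\N^{n+1}\ :\ k_0+\dots+k_i>i\ \text{ for } 0\le i<n,\quad k_0+\dots+k_n=n\bigr\}\:.
\]
\end{lem}

\section{Ascents of Dyck Paths}

A {\em Dyck path} of length $2n$ goes from $(0,0)$ to $(2n,0)$ by steps $u=(1,1)$ and $d=(1,-1)$ without passing below the horizontal axis. The set $\D_n$ of these paths has cardinality $C_n=\frac{1}{n+1}\binom{2n}{n}$, the $n$-th Catalan number \cite{Stanley}.

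Any path from the origin with steps $u$ and $d$, exactly $n$ of them equal to $d$, can be written in a unique way as
\[
\pi=u^{\alpha_0}\,d\,u^{\alpha_1}\,d\cdots d\,u^{\alpha_n},\qquad (\alpha_0,\dots,\alpha_n)\in\N^{n+1}.
\]
For $i<n$, its height just after the $(i+1)$-th step $d$ is $\alpha_0+\dots+\alpha_i-i-1$. Its final height is $\alpha_0+\dots+\alpha_n-n$. It is a Dyck path exactly when the former heights are nonnegative and the latter is zero. Since a Dyck path cannot end with $u$, we obtain:

\begin{lem}\label{code}
The map $\pi\mapsto(\alpha_0,\dots,\alpha_n)$ is a bijection from $\D_n$ onto $K_n$, and $\alpha_n=0$ for every $\pi\in\D_n$.
\end{lem}

The {\em Dyck polynomial} of degree $n$ is
\begin{equation}\label{poly}
P_n(y_0,\dots,y_{n-1})=\sum_{\pi\in\D_n}\ \prod_{i=0}^{n-1}\frac{y_i^{\alpha_i}}{\alpha_i!}
=\sum_{k\in K_n}\ \prod_{i=0}^{n}\frac{y_i^{k_i}}{k_i!}\:,
\end{equation}
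where the second equality is Lemma \ref{code}. For instance, $P_0=1$, $P_1=y_0$ and $P_2=y_0y_1+y_0^2/2$. In \cite{DM}, the exponent $\alpha_i$ is defined as the number of steps of $\pi$ on the line $y=x-2i$. The two definitions agree, because along a path $x-y$ is twice the number of steps $d$ already taken.

\section{The Joint Density of the Services}

Write $\sigma=(\sigma_0,\dots,\sigma_n)$. For $y=(y_0,\dots,y_n)\in(0,\infty)^{n+1}$, write $Y=y_0+\dots+y_n$.

Condition on $\sigma=y$. The arrivals are independent of $\sigma$, so they still form a Poisson process. The first $n+1$ intervals in \eqref{counts} are now deterministic and disjoint, of lengths $y_0,\dots,y_n$. Thus $N_0,\dots,N_n$ are independent Poisson variables of means $\lambda y_0,\dots,\lambda y_n$. Lemma \ref{end} and \eqref{poly} give
\begin{equation}\label{key}
\p\{|B|=n+1\mid\sigma=y\}
=\sum_{k\in K_n}\ \prod_{i=0}^{n}e^{-\lambda y_i}\frac{(\lambda y_i)^{k_i}}{k_i!}
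=\lambda^ne^{-\lambda Y}P_n(y_0,\dots,y_{n-1})\:.
\end{equation}
The density of $\sigma$ is $\mu^{n+1}e^{-\mu Y}$. By Bayes' formula, its density given $|B|=n+1$ is therefore proportional to $e^{-(\lambda+\mu)Y}P_n(y_0,\dots,y_{n-1})$. By \eqref{poly}, this function is a sum of $C_n$ terms, and each of them has integral
\[
\prod_{i=0}^n\int_0^\infty e^{-(\lambda+\mu)t}\,\frac{t^{k_i}}{k_i!}\,dt
=\prod_{i=0}^n\frac{1}{(\lambda+\mu)^{k_i+1}}=\frac{1}{(\lambda+\mu)^{2n+1}}\:.
\]
Dividing by $C_n/(\lambda+\mu)^{2n+1}$ completes the proof of the theorem.

\begin{thm}[Draief and Mairesse]\label{main}
Let $B$ be a generic busy period of the M/M/1 queue in equilibrium, with $0<\lambda<\mu$, and let $n\in\N$. Conditionally on $|B|=n+1$, the services $(\sigma_0,\dots,\sigma_n)$ of its successive customers have on $(0,\infty)^{n+1}$ the density
\begin{equation}
D(y_0,\dots,y_n)=\frac{(\lambda+\mu)^{2n+1}}{C_n}\,e^{-(\lambda+\mu)(y_0+\dots+y_n)}\,P_n(y_0,\dots,y_{n-1})\:.
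\end{equation}
\end{thm}

The classical law of $|B|$ was not used. It comes out of the same computation, on restoring the factor $\lambda^n\mu^{n+1}$:
\[
\p\{|B|=n+1\}=C_n\,\frac{\lambda^n\mu^{n+1}}{(\lambda+\mu)^{2n+1}}\:.
\]
Moreover, the law of the services played no role in \eqref{key}, and stability served only to speak of equilibrium. Integrating \eqref{key} against an arbitrary law gives:

\begin{cor}\label{general}
Let customer $0$ enter an empty single-server FIFO queue with unbounded buffer at time $0$, and let $B$ be the busy period so opened. Assume that the later arrivals form a Poisson process of intensity $\lambda>0$, independent of the sequence of services. Assume that the services are positive and finite, and let $F_n$ be the joint law of $(\sigma_0,\dots,\sigma_n)$. Then, for every Borel set $A\subset(0,\infty)^{n+1}$,
\[
\p\{(\sigma_0,\dots,\sigma_n)\in A,\ |B|=n+1\}
=\lambda^n\int_A e^{-\lambda Y}P_n(y_0,\dots,y_{n-1})\,F_n(dy)\:.
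\]
\end{cor}

\paragraph{\bf Conclusion.}
The Dyck polynomial comes from the Poisson arrivals alone. Exponential services only contribute the factor $e^{-\mu Y}$, whose effect is to give the same mass to all the paths. This equality of masses, on which the original proof is built, fails for other services. If every service equals $1$ and $|B|=3$, the terms of \eqref{key} show that the paths $uudd$ and $udud$ have conditional probabilities $1/3$ and $2/3$. Formula \eqref{key} holds all the same.

\end{document}
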